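\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PL}{\ensuremath{\mathcal{PL}}}
\newcommand{\PLN}{\ensuremath{\mathcal{PLN}}}
\newcommand{\PLM}{\ensuremath{\mathcal{PLM}}}
\newcommand{\PLNM}{\ensuremath{\mathcal{PLNM}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\rn}[1]{\mathsf{#1}}
\newcommand{\df}{{\downarrow}}
\newcommand{\ud}{{\uparrow}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\key}{\mathit{key}}
\newcommand{\Ack}{\textsc{Ackermann}}
\newcommand{\Exp}{\textsc{ExpTime}}

\title{Compliance Checking in \PL\ with Role-Value Maps and Number Restrictions Is Ackermann-Complete}
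\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description logic \PL\ reduces GDPR compliance checking to subsumption, which is tractable when the number of intervals in each simple policy is bounded. Its designers asked how the complexity changes if number restrictions and role-value maps are added. This paper answers the question for unqualified number restrictions and for inclusions between arbitrary role chains, both used as concept constructors in subsumption queries. With both constructs, subsumption is decidable but not primitive recursive: it is \Ack-complete. Hardness holds for a fixed knowledge base of two functionality axioms, and for queries with three role names, no concept names, no intervals, no unions, and a single number restriction, of the form $(\le 2\,R)$. That restriction cannot be spared: with role-value maps alone, subsumption is \Exp-complete. With number restrictions alone it is coNP-complete. The \Ack\ and \Exp\ lower bounds show, without any complexity-theoretic assumption, that the tractability theorem for \PL\ does not extend to general role-value maps.
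\end{abstract}

\section{Introduction}

A data controller that relies on consent under the GDPR must keep its processing within the limits that the data subject accepted. Bonatti, Ioffredo, Petrova, Sauro and Siahaan \cite{PL}, building on \cite{B18}, turn this obligation into a reasoning task. The business policy $C$ and the consent $D$ are concepts of a small description logic, \PL, and compliance means that a knowledge base $\K$ entails $C\sqsubseteq D$. They prove that this problem is coNP-complete, and polynomial if each disjunct of $C$ has a bounded number of interval constraints. They leave open the complexity of extending \PL\ with constructs from CLASSIC \cite{classic}, and name number restrictions and role-value maps in particular \cite[Sections 5.3 and 7]{PL}.

Both constructs are natural in policies. The number restriction $(\le 2\ \rn{shared\_with})$ allows at most two recipients. The role-value map
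\[
(\rn{shared\_with}\ \subseteq\ \rn{has\_subject}\circ\rn{has\_friend})
\]
says that each recipient is a friend of the data subject. CLASSIC itself compares only chains of functional roles, which is not enough for this example. We study general maps, and our lower bounds do use non-functional roles in them.

General maps are a classical source of undecidability, when they are combined with value restrictions \cite{SS89} or asserted globally \cite{Baader03}. Neither is possible in \PL, so a map in $C$ is asserted of just one element. One might therefore hope to retain efficient reasoning. Table~\ref{tab} shows what happens instead.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Constructs added to \PL\ queries & Subsumption & \\
\hline
none & coNP-complete & \cite{PL}\\
number restrictions & coNP-complete & Proposition~\ref{prop:N}\\
role-value maps & \Exp-complete & Theorem~\ref{thm:exp}\\
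both & \Ack-complete & Theorems~\ref{thm:hard} and \ref{thm:upper}\\
\hline
\end{tabular}
\caption{Subsumption with respect to \PL\ knowledge bases.}
\label{tab}
\end{table}

After the preliminaries, the results are presented as follows.
\begin{itemize}
\item Section~\ref{sec:hard} proves the main lower bound. A short query forces a chain of elements, each identified by pointers to earlier ones. The part of the chain that has been built verifies the next element, and this can go on for an Ackermannian number of steps.
\item Section~\ref{sec:upper} proves the matching upper bound. If there is a countermodel, then there is one that is definable from a forest and an Ackermannian number of additional elements.
\item Section~\ref{sec:one} treats each construct alone. It shows that the single number restriction of Section~\ref{sec:hard} accounts for the whole gap between \Exp\ and \Ack.
\end{itemize}
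Section~\ref{sec:concl} lists open questions. Earlier work is discussed at the end of the section to which it is relevant.

\section{Preliminaries}

\subsection{The policy logic and its extensions}

An interpretation $\I$ has a nonempty, possibly infinite domain $\Delta^\I$. It interprets concept names $A$ as subsets of $\Delta^\I$, role names $R$ as binary relations on $\Delta^\I$, and concrete properties $f$ as subsets of $\Delta^\I\times\mathbb N$. For a word $w=R_1\cdots R_m$ of role names, $x\cdot w$ is the set of elements reached from $x$ by a path labelled $w$. In particular $x\cdot\varepsilon=\{x\}$. We abbreviate $\exists R_1.\cdots\exists R_m.C$ to $\exists w.C$.

\begin{definition}
A \emph{\PL\ knowledge base} is a finite set of axioms $\rn{func}(R)$, $\rn{func}(f)$, $\rn{range}(R,A)$, $A\sqsubseteq B$ and $\rn{disj}(A,B)$, with the usual meaning, where $A,B$ are concept names. \emph{Simple \PLNM\ concepts} are given by
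\[
C::=A\mid\bot\mid\exists f.[i,j]\mid\exists R.C\mid C\sqcap C\mid(\le m\,R)\mid(\ge m\,R)\mid(u\subseteq v),
\]
where $u,v$ are nonempty words and numbers are in binary. An element $x$ satisfies $\exists f.[i,j]$ if it has an $f$-value in $[i,j]$. Number restrictions bound $|x\cdot R|$. The \emph{map} $(u\subseteq v)$ holds at $x$ if $x\cdot u\subseteq x\cdot v$. A \emph{query} is an inclusion $C\sqsubseteq D$ between finite unions of simple concepts. The logic \PLN\ omits maps, \PLM\ omits number restrictions, and \PL\ omits both.
\end{definition}

We write $\top$ for a trivial map $(R\subseteq R)$. A word is \emph{functional} if $\K$ declares all of its roles functional. A \emph{countermodel} is a model $\I$ of $\K$ with an element $a\in C^\I\setminus D^\I$. The \emph{subsumption problem} asks, given $\K$ and $C\sqsubseteq D$, whether no countermodel exists.

For upper bounds we assume that $C$ is simple, since its disjuncts can be checked separately. View $C$ as a tree whose edges are its restrictions $\exists R$. Then $a\in C^\I$ iff the tree can be mapped into $\I$, with the root going to $a$, so that edges go to role edges and the image of each node satisfies the remaining conjuncts of that node. We fix such a mapping and call its images \emph{anchors}. A \emph{station} is a pair $(b,w)$, where $b$ is an anchor and $w$ is empty or a prefix of a word in a map of $C$. It denotes the set $b\cdot w$. There are $O(|C|^2)$ stations. Finally, $\theta$ is the least integer $\ge2$ that exceeds all numbers in the number restrictions of the query.

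\subsection{Ackermannian complexity}

We follow Schmitz \cite{Schmitz}. Let $F_0(x)=x+1$, $F_{j+1}(x)=F_j^{x+1}(x)$ and $F_\omega(x)=F_{x+1}(x)$, where the superscript denotes iteration. The class \Ack\ consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Hardness is defined by primitive recursive many-one reductions, and hard problems are not primitive recursive. We use two facts from \cite[Lemma 4.6 and Theorem 5.1]{Schmitz}. For primitive recursive $g,g'$ there is a primitive recursive $p$ with $g\circ F_\omega\circ g'\le F_\omega\circ p$. Moreover, $F_\omega(x)$ can be computed in time elementary in its value.

A \emph{counter machine} is deterministic and starts in a non-halting state $q_0$ with all counters zero. Its halting states are $q_{\rm acc}$ and $q_{\rm rej}$. Every other state has one instruction, either ``increment counter $i$ and go to $q'$'' or ``if counter $i$ is zero go to $q'$, else decrement it and go to $q''$''. Counter machines simulate Turing machines with elementary slowdown \cite{Minsky}. Hence every problem in \Ack\ reduces to the following one: given $n$ and a counter machine that halts within $F_\omega(n)$ steps, decide whether it rejects.

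\section{Encoding Long Computations in Policies}
\label{sec:hard}

\begin{theorem}
\label{thm:hard}
Subsumption in \PLNM\ is \Ack-hard. This holds even if
\begin{enumerate}
\item $\K=\{\rn{func}(R_1),\rn{func}(R_2)\}$, and the query uses only the role names $R_1,R_2,R_3$;
\item $C$ and $D$ are simple and are built from maps by $\sqcap$ and $\exists$, except for one occurrence of $(\le2\,R_3)$ in $C$.
\end{enumerate}
\end{theorem}

The difficulty is to copy a pointer from one configuration of a machine to the next. The failure of $D$ can forbid two paths to meet, but it cannot directly make them meet. We get equality by exclusion: an element known to lie in a finite chain equals $n_j$ if it is neither above nor below $n_j$. To know that an element lies in the chain, we give it $k$ \emph{digits}, which are again pointers into the chain, and argue by lexicographic descent.

Until Section~\ref{sec:clean} we allow unions in $D$ and any number of role names.

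\subsection{Requirements}

A \emph{literal} has one of three forms:
\begin{itemize}
\item $u\not\subseteq v$, the complement of a map;
\item $w\ud$, the complement of $\exists w.\top$, which says that $x\cdot w=\emptyset$;
\item $w\df$, short for $w\not\subseteq\rn e$, where $\rn e$ is a reserved role. It implies $x\cdot w\ne\emptyset$, and the converse holds if $\rn e$ is empty.
\end{itemize}
A \emph{requirement on a word $U$} demands that all elements of $a\cdot U$ satisfy a positive Boolean combination of literals. Put the combination in conjunctive normal form. For each clause take the simple concept $\exists U.E$, where $E$ is the intersection of the complements of its literals. If $D$ is the union of these concepts over a list of requirements, then $a\notin D^\I$ iff all the requirements hold.

Fix $n$ and a counter machine $M$, and let $k=n+2$. The knowledge base declares the following roles functional:
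\[
\rn o,\ \rn b_0,\ \rn b_1,\ \rn s,\ \rn d,\ \rn p_1,\ \rn p_2,\ \rn c_1,\dots,\rn c_k,\ \text{ and }\rn m_i\text{ for each counter }i.
\]
The other roles are $\rn N,\rn P,\rn b,\rn r,\rn l_1,\rn l_2,\rn e$ and the \emph{flags}. The flags are $\rn Z$, $\rn L$ and the states of $M$. An element \emph{has} a flag if it has a successor for that role.

The intended reading is as follows. The set $a\cdot\rn N$ contains numbers, with zero $a\cdot\rn o$, successor $\rn s$ and digits $\rn c_h$. The flag $\rn Z$ marks $0$, and $\rn L$ marks $0$ and $1$. The set $a\cdot\rn P$ contains the pairs $(i,j)$ with $i<j$. They are generated by $\rn d$, their projections are $\rn p_1,\rn p_2$, and $\rn l_1,\rn l_2$ are the inverses of the projections. Thus the words
\[
\rn{up}=\rn l_1\rn p_2,\qquad \rn{dn}=\rn l_2\rn p_1
\]
should lead from a number to all larger and all smaller numbers, respectively.

The concept $C$ is the intersection of $(\le2\ \rn b)$ and the following maps, for all indices:
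\begin{align}
&\rn b_0\subseteq\rn b,\quad \rn b_1\subseteq\rn b,\quad \rn N\subseteq\rn{br},\quad \rn b_0\rn r\subseteq\rn o,\quad \rn b_1\rn r\subseteq\rn{Ns}, \tag{M1}\\
&\rn o\subseteq\rn N,\quad \rn{Ns}\subseteq\rn N,\quad \rn{Nc}_h\subseteq\rn N,\quad \rn{Nm}_i\subseteq\rn N, \tag{M2}\\
&\rn{Nd}\subseteq\rn P,\quad \rn{Pd}\subseteq\rn P,\quad \rn{Pp}_j\subseteq\rn N,\quad \rn P\subseteq\rn{Nl}_j, \tag{M3}\\
&\rn{os}\subseteq\rn o\,\rn{up},\quad \rn o\subseteq\rn{os}\,\rn{dn}. \tag{M4}
\end{align}
To compare digits we use two abbreviations, in which $u$ and $v$ may be empty:
\begin{align*}
u\approx v\ &:=\ \bigwedge_{h\le k}\big(u\rn c_h\not\subseteq v\rn c_h\rn{up}\ \wedge\ u\rn c_h\not\subseteq v\rn c_h\rn{dn}\big),\\
u\prec_i v\ &:=\ \Big(\bigvee_{h\le i}u\rn c_h\not\subseteq v\rn c_h\Big)\wedge\bigwedge_{j\le i}\Big(u\rn c_j\not\subseteq v\rn c_j\rn{up}\ \vee\bigvee_{h<j}u\rn c_h\not\subseteq v\rn c_h\Big).
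\end{align*}
Note that $u\prec_0v$ is false. The concept $D$ expresses the requirements below, where $1\le h\le k$:
\begin{align}
\text{on }\varepsilon:\quad&\rn b_0\not\subseteq\rn b_1,\quad\rn b_1\not\subseteq\rn b_0,\quad\rn{oZ}\df,\quad\rn{oc}_h\rn L\df,\quad\rn{osc}_h\rn L\df, \tag{R0}\\
\text{on }\rn N:\quad&\rn c_h\df,\quad \rn{sZ}\ud,\quad \rn{sL}\ud\vee\rn Z\df, \tag{R1}\\
&\rn s\ud\vee(\varepsilon\prec_k\rn s), \tag{R2}\\
&\rn c_h\rn L\df\vee(\rn c_h\prec_{h-1}\varepsilon), \tag{R3}\\
&(\varepsilon\approx\rn l_1\rn p_1)\wedge(\varepsilon\approx\rn l_2\rn p_2), \tag{R4}\\
&\rn s\ud\vee\big((\rn{dp}_1\approx\varepsilon)\wedge(\rn{dp}_2\approx\rn s)\big), \tag{R5}\\
\text{on }\rn P:\quad&\rn p_2\rn s\ud\vee\big((\rn{dp}_1\approx\rn p_1)\wedge(\rn{dp}_2\approx\rn p_2\rn s)\big). \tag{R6}
\end{align}
It also expresses the requirements that describe $M$. On $\varepsilon$ these are $\rn oq_0\df$ and $\rn{om}_i\rn Z\df$ for all $i$. On $\rn N$ we require $q_{\rm rej}\ud$, and we require (R7) for each increment and (R8), (R9) for each test. Here $q$ is the state of the instruction, $i$ is its counter, and $\mathit{keep}_i=\bigwedge_{j\ne i}(\rn{sm}_j\approx\rn m_j)$.
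\begin{align}
&q\ud\vee\big(\rn sq'\df\wedge(\rn{sm}_i\approx\rn m_i\rn s)\wedge\mathit{keep}_i\big), \tag{R7}\\
&q\ud\vee\rn m_i\rn Z\ud\vee\big(\rn sq'\df\wedge(\rn{sm}_i\approx\rn m_i)\wedge\mathit{keep}_i\big), \tag{R8}\\
&q\ud\vee\rn m_i\rn Z\df\vee\big(\rn sq''\df\wedge(\rn{sm}_i\rn s\approx\rn m_i)\wedge\mathit{keep}_i\big). \tag{R9}
\end{align}
Both $C$ and $D$ have size polynomial in $n+|M|$.

\subsection{Countermodels copy numbers correctly}

Fix a countermodel and let $\Num=a\cdot\rn N$. We write functional roles as partial functions. By (M2) and (R1), the digits $\rn c_h$ are total functions on $\Num$. Let $n_0=\rn o(a)$, and let $n_{t+1}=\rn s(n_t)$ as long as this is defined. By (R0), $n_0$ and $n_1$ exist.

The elements $\rn b_0(a)$ and $\rn b_1(a)$ exist and differ. By the number restriction they exhaust $a\cdot\rn b$, so (M1) gives
\begin{equation}
\label{eq:cover}
\Num\subseteq\{n_0\}\cup\rn s(\Num).
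\end{equation}
This is the only use of the number restriction. By (R0), (R1) and (\ref{eq:cover}), $n_0$ is the only element of $\Num$ with flag $\rn Z$, and only $n_0,n_1$ can have flag $\rn L$.

For $y,y'\in\Num$, write $y\approx y'$ if for every $h$ the digit $\rn c_h(y)$ is in neither $\rn c_h(y')\cdot\rn{up}$ nor $\rn c_h(y')\cdot\rn{dn}$. Write $y\prec_iy'$ if their digits first differ at a position $j\le i$, and $\rn c_j(y)\notin\rn c_j(y')\cdot\rn{up}$. The abbreviations above imply these relations between the endpoints of $u$ and $v$. In particular, if $u$ is functional and $u\approx v$ holds at $x$, then $x\cdot u$ has an element $y$, and $y\approx y'$ for \emph{every} $y'\in x\cdot v$ (whenever $y,y'\in\Num$).

\begin{lemma}
\label{lem:copy}
The elements $n_t$ are pairwise distinct. If $n_j$ exists and $y\in\Num$, then:
\begin{enumerate}
\item $y\approx n_j$ implies $y=n_j$;
\item $\rn s(y)=n_j$ and $j\ge1$ imply $y=n_{j-1}$.
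\end{enumerate}
\end{lemma}

\begin{proof}
Call $t\ge1$ \emph{good} if $n_0,\dots,n_t$ exist and are distinct, their digits lie in $S_t=\{n_0,\dots,n_t\}$, and
\begin{equation}
\label{eq:order}
n_j\in n_i\cdot\rn{up}\quad\text{and}\quad n_i\in n_j\cdot\rn{dn}\qquad(0\le i<j\le t).
\end{equation}
The observation on flags, (R0) and (M4) show that $1$ is good.

Let $t$ be good. For $y\in\Num$, take the longest initial segment of $\rn c_1(y),\dots,\rn c_k(y)$ that lies in $S_t$, and let $\key(y)$ be the sequence of the indices of its members. Order the finitely many possible keys as in a dictionary, with proper prefixes first. We have:
\begin{enumerate}
\item[(a)] if $y\prec_iy'$ and $|\key(y')|\ge i$, then $\key(y)<\key(y')$;
\item[(b)] if $y\approx y'$ and $|\key(y')|=k$, then $\key(y)$ is a prefix of $\key(y')$.
\end{enumerate}
For (a), consider the first digit of $y$ that differs from that of $y'$. If it is outside $S_t$, then $\key(y)$ is a proper prefix of $\key(y')$. Otherwise its index is smaller, by (\ref{eq:order}). For (b), each digit of $y$ in $S_t$ equals the corresponding digit of $y'$, again by (\ref{eq:order}). From (a) and (R2) we get $\key(n_0)<\dots<\key(n_t)$.

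\emph{Claim. If $y$ has the least key in $\Num\setminus S_t$, then $y=n_{t+1}$, $|\key(y)|=k$, and $\key(y)>\key(n_t)$.}

Suppose that $|\key(y)|=h-1<k$. Then $\rn c_h(y)\notin S_t$, so this digit does not have flag $\rn L$. For $h=1$ this violates (R3). For $h>1$, (R3) and (a) show that the digit has a smaller key than $y$, against minimality. So $|\key(y)|=k$. By (\ref{eq:cover}), $y=\rn s(z)$ for some $z\in\Num$. By (R2) and (a), $\key(z)<\key(y)$, so $z\in S_t$. Since $y\notin S_t$, we must have $z=n_t$. This proves the claim.

If $n_{t+1}$ exists, then it is outside $S_t$, for otherwise (R2) and (a) would give a member of $S_t$ a key larger than $\key(n_t)$. In that case the claim applies. It shows that the digits of $n_{t+1}$ lie in $S_t$, and that $n_{t+1}$ is the unique element of least key outside $S_t$.

Now we prove point 1 for all $j\le t+1$. By (b), $\key(y)$ is a prefix of $\key(n_j)$. If $y\notin S_t$, the claim gives
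\[
\key(n_{t+1})\le\key(y)\le\key(n_j)\le\key(n_{t+1}),
\]
so $y=n_{t+1}$. In either case $y$ is one of $n_0,\dots,n_{t+1}$. These have distinct keys of length $k$, so $y=n_j$.

Next we prove point 2 for $j=t$. By (R2) and (a), $\key(y)<\key(n_t)$. By the claim, $y=n_i$ for some $i<t$, and $n_{i+1}=n_t$ forces $i=t-1$.

It remains to prove (\ref{eq:order}) for $t+1$, if $n_{t+1}$ exists. Let $i<j\le t+1$. By induction on $j-i$, there is $z\in a\cdot\rn P$ with $\rn p_1(z)=n_i$ and $\rn p_2(z)=n_j$. Indeed, take $\rn d(n_i)$ if $j=i+1$, and otherwise the $\rn d$-successor of the element found for $(i,j-1)$. By (R5) or (R6) it exists, and by (M3) and point 1 it has the right projections. The map $\rn P\subseteq\rn{Nl}_1$ gives $y\in\Num$ with $z\in y\cdot\rn l_1$. By (R4), $y\approx n_i$, so $y=n_i$ and $n_j\in n_i\cdot\rn{up}$. Symmetrically, $n_i\in n_j\cdot\rn{dn}$. Hence $t+1$ is good, and the lemma follows by induction.
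\end{proof}

\begin{lemma}
\label{lem:sound}
If $C\sqsubseteq D$ has a countermodel, then $M$ does not reject.
\end{lemma}

\begin{proof}
Suppose that after $t$ steps $M$ is in state $q$ with counter values $v_i$. We show by induction that $n_t$ exists, has flag $q$, and satisfies $\rn m_i(n_t)=n_{v_i}$ for all $i$. For $t=0$ this follows from the requirements on $\varepsilon$.

For the step, note that $v_i\le t$ and that $n_{v_i}$ has flag $\rn Z$ iff $v_i=0$. So the bracketed formula of the appropriate requirement among (R7)--(R9) holds at $n_t$. It provides $n_{t+1}$ with the flag of the next state. Point 1 of Lemma~\ref{lem:copy} determines the unchanged and the incremented counters. For a decrement it gives $\rn s(\rn m_i(n_{t+1}))=n_{v_i}$, and point 2 applies.

No element of $\Num$ has flag $q_{\rm rej}$, so $M$ never reaches that state.
\end{proof}

\subsection{The chain can be Ackermannian}

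\begin{lemma}
\label{lem:long}
There are tuples $\gamma_0,\dots,\gamma_{F_\omega(n)}\in\mathbb N^k$, strictly increasing in lexicographic order, with the following property. Each entry $\gamma_t(h)$ is either at most $1$, or an index $t'<t$ such that the first $h-1$ entries of $\gamma_{t'}$ are lexicographically smaller than those of $\gamma_t$.
\end{lemma}

\begin{proof}
List tuples by $k$ nested loops, with the first entry outermost. If the loop for entry $h$ is entered when $t$ tuples have been listed, let it run through $0,\dots,\max(1,t-1)$. Those $t$ tuples are all smaller in their first $h-1$ entries than the tuples listed by this loop, so the property holds.

Let $B_j(t)$ be the length of the list after one execution of the $j$ innermost loops, starting from length $t$. Then $B_0(t)=t+1$ and $B_{j+1}(t)=B_j^{\max(2,t)}(t)$. These functions are monotone, and induction on $j$ gives $B_j(t)\ge t+2^j$ and $B_j(t+1)\ge F_j(t)+1$. The total length is therefore
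\[
B_{n+2}(0)=B_{n+1}(B_{n+1}(0))\ge B_{n+1}(n+1)\ge F_\omega(n)+1. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:complete}
If $M$ accepts after $T\le F_\omega(n)$ steps, then $C\sqsubseteq D$ has a countermodel.
\end{lemma}

\begin{proof}
Note that $T\ge1$. The domain consists of $a,z_0,z_1$, the numbers $0,\dots,T$, and the pairs $(i,j)$ with $0\le i<j\le T$. Let $a\cdot\rn N$ be the numbers and $a\cdot\rn P$ the pairs. Put
\[
\rn o(a)=0,\quad \rn b_i(a)=z_i,\quad a\cdot\rn b=\{z_0,z_1\},\quad z_0\cdot\rn r=\{0\},\quad z_1\cdot\rn r=\{1,\dots,T\}.
\]
Let $\rn s(t)=t+1$, $\rn d(t)=(t,t+1)$ and $\rn d((i,j))=(i,j+1)$ whenever the value is in the domain. Let $\rn p_1,\rn p_2$ be the projections and $\rn l_1,\rn l_2$ their inverses. Let $\rn c_h(t)=\gamma_t(h)$, and let $\rn m_i(t)$ be the value of counter $i$ at time $t$. Flags are loops: $\rn Z$ on $0$, $\rn L$ on $0$ and $1$, and the state at time $t$ on $t$. The role $\rn e$ is empty.

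Clearly $a$ satisfies $C$. We have $t\cdot\rn{up}=\{t+1,\dots,T\}$ and $t\cdot\rn{dn}=\{0,\dots,t-1\}$. Thus $u\approx v$ says that the endpoint of $u$ exists and equals all endpoints of $v$, and $\prec_i$ is the lexicographic comparison of the first $i$ digits. Requirements (R2) and (R3) hold by Lemma~\ref{lem:long}. The others restate the definition of the interpretation and of the run.
\end{proof}

\subsection{Removing unions and role names}
\label{sec:clean}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
If $M$ halts within $F_\omega(n)$ steps, then by Lemmas~\ref{lem:sound} and \ref{lem:complete} the query is entailed iff $M$ rejects. It remains to meet the syntactic restrictions.

Let $D=D_1\sqcup\dots\sqcup D_m$. Take fresh roles $\rn t,\rn w,\rn g_1,\dots,\rn g_m$ and fresh functional roles $\rn w_1,\dots,\rn w_m$. Let $D'=\exists\rn w.(\exists\rn g_1.D_1\sqcap\dots\sqcap\exists\rn g_m.D_m)$. Let $C'$ be the intersection of $\exists\rn t.C$ and, for each $i$, of
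\[
(\rn w_i\subseteq\rn w),\qquad(\rn t\subseteq\rn w_i\rn g_i),\qquad \exists\rn w_i\rn g_j.D_j\quad(j\ne i).
\]
Suppose that $a'$ satisfies $C'$ but not $D'$, and let $a$ be a $\rn t$-successor of $a'$ that satisfies $C$. If $a$ satisfied some $D_i$, then $\rn w_i(a')$ would witness $D'$. So $a$ refutes $C\sqsubseteq D$.

Conversely, let $a$ refute $C\sqsubseteq D$. Add an element $z$ with a loop for every old role; it satisfies all $D_j$. Add elements $a',y_1,\dots,y_m$ with $a'\cdot\rn t=\{a\}$, $\rn w_i(a')=y_i$, $a'\cdot\rn w=\{y_1,\dots,y_m\}$, $y_i\cdot\rn g_i=\{a\}$, and $y_i\cdot\rn g_j=\{z\}$ for $j\ne i$. Then $a'$ refutes $C'\sqsubseteq D'$.

Finally, list the roles of $C'\sqsubseteq D'$ as $Q_1,Q_2,\dots$. Replace $Q_j$ by the word $R_1^jR_2$ if it is functional and by $R_1^jR_3$ otherwise. If $\rn b=Q_j$, replace $(\le2\ \rn b)$ by $\exists R_1^j.(\le2\,R_3)$. A countermodel of the new query gives one of the old query, by interpreting each $Q_j$ as its word. For the converse, attach a fresh $R_1$-path to each element $x$, and link its $j$-th node to the members of $x\cdot Q_j$ by $R_2$ or $R_3$, as appropriate.
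\end{proof}

\subsection{Related hardness results}

Schmidt-Schau{\ss} \cite{SS89} proved that maps and value restrictions make subsumption undecidable. Global maps are studied for $\mathcal{EL}$ in \cite{Baader03}, and maps for $\mathcal{FL}_0$ in \cite{BT20}. In those papers decidability is obtained by restricting the form of the maps.

Our maps (M1)--(M3) imitate nominals and inverse roles, with the root acting as a spy point \cite{BS95}. Tobies \cite{Tobies} showed how nominals, inverses and counting together bound the size of a set. Glimm, Kazakov and Lutz \cite{GKL} used that combination to prove co-\textsc{N2ExpTime}-hardness of conjunctive query entailment. Here the only cyclic patterns that can be forbidden consist of two directed paths with common endpoints, and the descent on digits in Lemma~\ref{lem:copy} is what takes the bound beyond primitive recursion. The removal of unions adapts an idea of Miklau and Suciu for tree patterns \cite{MS04}.

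\section{Reasoning with \PLNM}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Subsumption in \PLNM\ with respect to \PL\ knowledge bases is in \Ack.
\end{theorem}

We would like to keep a finite part $X$ of a countermodel and unravel the rest into a forest. The obstacle is that a map in $C$ may require an element $x\notin X$ to have a predecessor in $X$, and that predecessor may be allowed only a few successors. Then $x$ cannot be duplicated. Adding $x$ to $X$ only moves the problem one step further. The next lemma chooses $X$ so that every such $x$ has a substitute that is not a successor of $X$.

\subsection{Representatives}

Let $\Delta$ be a set colored with $\kappa$ colors. Let $\Sigma$ be a finite set of symbols that denote total functions on $\Delta$. We write functions on the right, so that $x\tau\in\Delta$ for $\tau\in\Sigma^*$. For $X\subseteq\Delta$ let $X^+=X\cup\{x\sigma\mid x\in X,\ \sigma\in\Sigma\}$.

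\begin{lemma}
\label{lem:rep}
Let $X_0\subseteq\Delta$ be finite, $\ell\ge1$, $W=\Sigma^{\le\ell}$, and $m_0=\max\{2,|X_0|,|W|,\kappa^{|W|}\}$. There are a set $X\supseteq X_0$ with $|X|\le F_\omega(2m_0+2)$ and a function $\rho:\Delta\to\Delta$ such that, for all $x\in\Delta$ and $\tau\in W$:
\begin{enumerate}
\item $\rho(x)\tau$ and $x\tau$ have the same color;
\item either $\rho(x)\tau=x\tau\in X$, or $\rho(x)\tau\notin X^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{template} prescribes a color for every $\tau\in W$, and a value in $\Delta$ for some $\tau\in W$. The other positions are \emph{free}. An element $x$ \emph{matches} the template if each $x\tau$ has the prescribed color and, where there is one, the prescribed value.

We maintain a finite set $Y$ of templates such that each template has a match and each element matches a template. The set $X$ always consists of $X_0$ and the values prescribed in $Y$. Initially $Y$ contains the matched templates in which all positions are free.

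A template is \emph{stable} if it has a match $y$ with $y\tau\notin X^+$ for all free $\tau$. As long as some template is unstable, replace it by all matched templates obtained from it by prescribing a value from $X^+$ at one free position. By instability, each match of the old template matches a new one. When the process stops, choose for each $x$ a template that it matches, and let $\rho(x)$ be a match that witnesses its stability. Points 1 and 2 follow.

To bound the process, keep a counter $m$ that starts at $m_0$ and becomes $m^5$ at each step. If $|Y|\le m$, then $|X|\le m+m^2$ and $|X^+|\le m|X|$. After the step there are at most $m+m^3+m^4\le m^5$ templates. So $|Y|\le m$ is an invariant.

Consider a finite sequence of consecutive steps that replace only templates with at most $j$ free positions, and that takes the counter from $m$ to $m'$. We claim that $(m')^5\le F_{2j+3}(m)$. For $j=0$ the sequence is empty, and $m^5\le F_3(m)$. For $j+1$, the steps create only templates with at most $j$ free positions. So at most $m$ steps replace a template with exactly $j+1$ free positions, and they cut the sequence into at most $m+1$ pieces. By induction, each piece together with the step after it takes the counter from $z$ to at most $F_{2j+3}(z)$. Thus $m'\le F_{2j+4}(m)$, and $(m')^5\le F_3(m')\le F_{2j+5}(m)$.

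Taking $j=|W|$, we see that the process stops with $|X|\le F_{2|W|+3}(m_0)\le F_\omega(2m_0+2)$.
\end{proof}

\subsection{Rebuilding a countermodel}

Fix a countermodel $(\I,a)$, and let $X_0$ be its set of anchors. Only the roles of the input matter. Let $n\ge1$ bound the length of the words in maps. Put $\#_R(x)=\min(\theta,|x\cdot R|)$. Call $x$ \emph{$R$-thin} if $\#_R(x)<\theta$, and \emph{$R$-thick} otherwise. Let $\Sigma$ consist of distinct symbols for the following functions on $\Delta^\I$, whose unspecified values are arbitrary.
\begin{itemize}
\item There is a constant function for each anchor.
\item The \emph{successor} functions $\sigma_{R,1},\dots,\sigma_{R,\theta}$ are such that the elements $x\sigma_{R,i}$ with $i\le\#_R(x)$ are distinct members of $x\cdot R$.
\item Each station $(b,wR)$ has a \emph{backward} function $\beta$. If $x\in b\cdot wR$, then $x\beta\in b\cdot w$ and $(x\beta,x)\in R^\I$.
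\item Each map $(u\subseteq v)$ of $D$ has functions $\eta_1,\dots,\eta_{|u|}$. If $x$ violates the map, then $x,x\eta_1,\dots,x\eta_{|u|}$ is a $u$-path that ends outside $x\cdot v$.
\end{itemize}
The \emph{type} of $x$ records the concept names of $\K$ and the subconcepts of the query that $x$ satisfies, the stations that contain $x$, and the numbers $\#_R(x)$. The \emph{color} of $x$ records the following, where $\tau,\tau'$ range over $\Sigma^{\le n}$:
\begin{itemize}
\item the type of each $x\tau$;
\item the triples $(\tau,R,\tau')$ with $(x\tau,x\tau')\in R^\I$;
\item whether $x\tau\in x\cdot v$, for each map $(u\subseteq v)$ of $D$;
\item the pairs $(\beta,\sigma)$ of a backward and a successor symbol with $x\beta\sigma=x$.
\end{itemize}
Apply Lemma~\ref{lem:rep} with $\ell=2(n+1)^2+\theta$. The number $m_0$ is bounded by an elementary function of the input size.

We build a set of \emph{nodes} on which $\Sigma$ acts. Each node $p$ has a label $\lambda(p)\in\Delta^\I$, and inherits its color and type. Start from the nodes $X$, each labelled by itself. For every node $p$ and $\sigma\in\Sigma$, define $p\sigma$ by the first rule that applies.
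\begin{enumerate}
\item If $p$ is the $\beta$-child of $q$ and the color of $q$ contains the pair $(\beta,\sigma)$, then $p\sigma=q$.
\item If $\lambda(p)\sigma\in X$, then $p\sigma=\lambda(p)\sigma$.
\item Otherwise $p\sigma$ is a new node, the \emph{$\sigma$-child} of $p$, with label $\rho(\lambda(p)\sigma)$.
\end{enumerate}
By Lemma~\ref{lem:rep}, the labels of new nodes are outside $X^+$.

\begin{lemma}
\label{lem:local}
\begin{enumerate}
\item If the color of $p$ contains the pair $(\beta,\sigma)$, then $p\beta\sigma=p$.
\item For each set $S$ of at most $\ell$ nodes there is a color-preserving function $h:S\cup X\to\Delta^\I$ that fixes $X$ pointwise and satisfies $h(p\sigma)=h(p)\sigma$ whenever $p,p\sigma\in S\cup X$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Rule 1 defines only successor symbols, so $p\beta$ is defined by rule 2 or 3. If $p\beta$ is a child of $p$, rule 1 gives the result. Otherwise $b=\lambda(p)\beta$ is in $X$, and $\lambda(p)=b\sigma\in X^+$. Then $p$ is not new, so $p=\lambda(p)\in X$, and rule 2 gives $b\sigma=p$.

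2. For $x,y\in\Delta^\I$, write $x\rhd_jy$ if for all $\tau\in\Sigma^{\le j}$ the elements $x\tau$ and $y\tau$ have the same color, and $y\tau\in X$ implies $x\tau=y\tau$. This relation is transitive, $x\rhd_\ell\rho(x)$ holds, and $x\rhd_{j+1}y$ implies $x\sigma\rhd_jy\sigma$.

The parent relation splits $S\setminus X$ into trees of depth less than $\ell$. If the root $p$ of such a tree is the $\sigma$-child of $q$, put $h(p)=\lambda(q)\sigma$. Extend $h$ down the tree by $h(p'\sigma')=h(p')\sigma'$. By induction, a node $p'$ at depth $j$ satisfies $h(p')\rhd_{\ell-j}\lambda(p')$, where $\ell-j\ge1$. Hence $h$ preserves colors and the values given by rule 2. It preserves those given by rule 3 by definition. In rule 1, if $p,q\in S\cup X$, then $h(p)=h(q)\beta$. The color of $h(q)$ contains $(\beta,\sigma)$, so $h(p)\sigma=h(q)$.
\end{proof}

Define an interpretation $\J$ on the nodes. Each node takes the concept names and concrete values of its label. Roles are given by
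\[
p\cdot R=\begin{cases}
\{p\sigma_{R,i}\mid i\le\#_R(\lambda(p))\}&\text{if $p$ is $R$-thin},\\
\{q\tau'\mid q\tau=p\text{ and the color of $q$ contains }(\tau,R,\tau')\}&\text{if $p$ is $R$-thick}.
\end{cases}
\]

\begin{lemma}
\label{lem:J}
$(\J,a)$ is a countermodel.
\end{lemma}

\begin{proof}
In both cases a role edge has the form $(q\tau,q\tau')$, with $(\tau,R,\tau')$ in the color of $q$. If $S$ contains the at most $2n+1$ nodes visited in computing $q\tau$ and $q\tau'$, then the function $h$ of Lemma~\ref{lem:local} maps this edge to an $R$-edge of $\I$. Each use of $h$ below involves either a node and $\theta$ successors, or at most $n$ edges and one further word of $\Sigma^{\le n}$. So $\ell$ nodes suffice.

\emph{The knowledge base.} The nodes $p\sigma_{R,i}$ with $i\le\#_R(\lambda(p))$ belong to $p\cdot R$. They are distinct because their $h$-images are. So $\#_R$ has the same value at $p$ in $\J$ as at $\lambda(p)$ in $\I$. Hence number restrictions and the functionality of roles are preserved. Range axioms hold because each edge maps to an edge of $\I$ whose endpoints have the same types. The other axioms hold because they hold at the labels.

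\emph{The concept $C$.} We show by induction on $w$ that, for every station $(b,w)$, we have $p\in b\cdot w$ in $\J$ iff $\lambda(p)\in b\cdot w$ in $\I$. For $w=\varepsilon$, the only node labelled $b$ is $b$. The ``only if'' direction follows in general by applying $h$ to a path. Suppose that $\lambda(p)\in b\cdot wR$. Let $\beta$ be the backward symbol of this station, and apply $h$ to $\{p,q\}$ with $q=p\beta$. Then $h(q)\in b\cdot w$ and $(h(q),h(p))\in R^\I$. By induction, $q\in b\cdot w$ in $\J$. If $q$ is $R$-thick, the triple $(\beta,R,\varepsilon)$ in the color of $p$ gives $p\in q\cdot R$. If $q$ is $R$-thin, then $h(p)=h(q)\sigma_{R,i}$ for some $i\le\#_R(h(q))$. The color of $p$ then contains $(\beta,\sigma_{R,i})$, so $p=q\sigma_{R,i}\in q\cdot R$ by Lemma~\ref{lem:local}.

It follows that the maps of $C$ still hold at their anchors. An $R$-edge of $\I$ between anchors is an edge of $\J$: use a constant symbol if its source is $R$-thick, and rule 2 if it is $R$-thin. The other conjuncts are preserved too, so $a\in C^\J$.

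\emph{The concept $D$.} We show by induction that $p\in E^\J$ implies $\lambda(p)\in E^\I$ for every subconcept $E$ of $D$. For $\exists R.E'$, apply $h$ to the witnessing edge. The only other case that needs an argument is a map $(u\subseteq v)$, with $u=R_1\cdots R_m$.

Suppose that $x=\lambda(p)$ violates this map. We name the elements of the path $x,x\eta_1,\dots,x\eta_m$ by words $\tau_j\in\Sigma^{\le n}$, starting from $\tau_0=\varepsilon$. If $x\tau_{j-1}$ is $R_j$-thick, let $\tau_j=\eta_j$. Otherwise let $\tau_j=\tau_{j-1}\sigma_{R_j,i}$, where $i\le\#_{R_j}(x\tau_{j-1})$ is chosen so that $x\tau_j=x\eta_j$. Since $h(p)$ has the color of $x$, each node $p\tau_j$ has the type of $x\tau_j$. Hence $p\tau_0,\dots,p\tau_m$ is a $u$-path in $\J$. If $p\tau_m$ were in $p\cdot v$, then $h(p)\tau_m\in h(p)\cdot v$, which the color of $x$ excludes. So $p$ violates the map.

Since $\lambda(a)=a$, we conclude that $a\notin D^\J$.
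\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Compute a bound $B$ on $|X|$ from Lemma~\ref{lem:rep}. It is $F_\omega$ of an elementary function of the input size. The nodes form a forest with at most $B$ roots, in which each node has at most $|\Sigma|$ children. Annotate each node $p$ with its color and, for each $\sigma$, with an indication of whether $p\sigma$ is its parent, its $\sigma$-child, or a specified root. The interpretation $\J$ is first-order definable in the annotated forest, with interval constraints read from the colors. We allow only colors whose interval constraints are exactly those satisfied by some choice of concrete values permitted by $\K$. This can be checked in exponential time.

Consider the statement that some such annotated forest defines a countermodel. It is a monadic second-order sentence about the infinite binary tree, and it can be written in time elementary in $B$ and the input size. If it is true, a countermodel exists. The converse is Lemma~\ref{lem:J}. Rabin's procedure \cite{Rabin} decides such sentences in primitive recursive time, since each connective and quantifier costs one elementary operation on automata. By the facts in Section~2.2, the whole algorithm runs within an \Ack\ bound.
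\end{proof}

\subsection{Related decidability results}

Elements that cannot be duplicated, although no constant names them, are known as new nominals. Rudolph and Glimm \cite{RG10} dealt with them in proving that entailment of unions of conjunctive queries is decidable in $\mathcal{ALCHOIQ}b$. They replace critical parts of an unravelled model by limits of infinitely many similar parts, and obtain no complexity bound. The idea of replacing critical elements by locally similar ones is theirs. Lemma~\ref{lem:rep} finds the substitutes inside the given model, by a finite process whose length can be bounded.

\section{Reasoning with One Construct at a Time}
\label{sec:one}

\subsection{Role-value maps alone}

Without number restrictions, the functional roles of $\K$ still force some elements to coincide. We show that only polynomially many elements need to be kept unique.

\begin{theorem}
\label{thm:exp}
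Subsumption in \PLM\ with respect to \PL\ knowledge bases is \Exp-complete. Hardness holds for the empty knowledge base and queries without concept names or intervals.
\end{theorem}

\begin{proof}[Proof of hardness]
It is \Exp-hard to decide whether an $\mathcal{ALC}$ concept $E_0$ is satisfiable with respect to an axiom $\top\sqsubseteq E_1$ \cite{Schild}. Assume that $E_0,E_1$ are in negation normal form, without $\top$ and $\bot$. Take roles $\rn U$ and $\rn e$, a role $X_E$ for each subconcept $E$, and a role $R_E$ for each subconcept $\exists R.E$. Let $T_E=\exists X_E.\top$ and $\bar T_E=(X_E\subseteq\rn e)$. Let $C$ be the intersection of $\exists\rn U.T_{E_0}$ and all maps $(\rn UR_E\subseteq\rn U)$. Let $D$ be the union of the concepts $\exists\rn U.V$, where $V$ ranges over all instances of
\begin{gather*}
\bar T_{E_1},\quad T_A\sqcap T_{\neg A},\quad T_{E\sqcap E'}\sqcap\bar T_E,\quad T_{E\sqcap E'}\sqcap\bar T_{E'},\quad T_{E\sqcup E'}\sqcap\bar T_E\sqcap\bar T_{E'},\\
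T_{\exists R.E}\sqcap(R_E\subseteq\rn e),\quad\exists R_E.\bar T_E,\quad T_{\forall R.E}\sqcap\exists R_{E'}.\bar T_E .
\end{gather*}
Given a countermodel, take the domain $a\cdot\rn U$, interpret $A$ as $T_A$, and interpret $R$ as the union of the roles $R_E$. An element outside $\bar T_E$ is in $T_E$. By induction, each element of $T_E$ in this domain satisfies $E$, so we have a model of $E_0$ and the axiom. Conversely, given such a model, let $X_E$ be the identity on $E$, let $R_E$ consist of the $R$-edges that end in $E$, and let $\rn e$ be empty. Adding an element $a$ with $\rn U$-edges to all others yields a countermodel.
\end{proof}

For the upper bound we relax the notion of countermodel. Let $\W$ consist of $\varepsilon$, the role names of the input, and all factors of the words in maps. Consider an interpretation $\I$ and a finite set $X\subseteq\Delta^\I$.

For a set $\Phi$ of elements, let $\langle R\rangle\Phi$ be $\{x\mid\emptyset\ne x\cdot R\subseteq\Phi\}$ if $R$ is functional, and $\{x\mid x\cdot R\cap\Phi\ne\emptyset\}$ otherwise. Let $\langle R_1\cdots R_m\rangle\Phi=\langle R_1\rangle\cdots\langle R_m\rangle\Phi$. Define $\Phi(x,v)$ as the set of all $y$ for which there are no $b\in X$, functional $w\in\W$ and factorization $v=v_1v_2$ such that
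\[
x\cdot v_1\cap b\cdot w\ne\emptyset\quad\text{and}\quad y\in b\cdot wv_2 .
\]
Here $w,v_1,v_2$ may be empty. An element $x$ \emph{weakly violates} $(u\subseteq v)$ if the words $u,v$ differ and $x\in\langle u\rangle\Phi(x,v)$. A station is \emph{pinned} if it denotes a set $\{b'\}$ with $b'\in X$.

\begin{definition}
\label{def:weak}
$(\I,X,a)$ is a \emph{weak countermodel} if:
\begin{enumerate}
\item $\I$ satisfies $\K$, except that functional roles need to be functional only in the restriction of $\I$ to $X$;
\item $a\in C^\I$, with anchors in $X$;
\item if $(b,w)$ is pinned, $R$ is functional and $(b,wR)$ is a nonempty station, then $(b,wR)$ is pinned;
\item $a\notin D^\I$ when each map of $D$ is interpreted as the set of elements that do not weakly violate it.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:weak}
If there is a weak countermodel, then there is a countermodel.
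\end{lemma}

\begin{proof}
We build $\J$ in stages. Each node $p$ has a label $\lambda(p)\in\Delta^\I$, whose concept names and concrete values it takes, and a set $V(p)\subseteq\Delta^\I$ that contains $\lambda(p)$. Start from the restriction of $\I$ to $X$, with $\lambda(b)=b$ and $V(b)=\{b\}$. Process the nodes in order of creation, applying all instances of two rules to each node $p$.

\emph{Backward rule.} Let $(b,wR)$ be a station with $V(p)\subseteq b\cdot wR$ in $\I$. If $(b,w)$ is pinned, say $b\cdot w=\{b'\}$, add an $R$-edge from $b'$ to $p$. Otherwise create a node $q$ with an $R$-edge to $p$. Let $V(q)=b\cdot w$, and let $\lambda(q)$ be an $R$-predecessor of $\lambda(p)$ in that set.

\emph{Forward rule.} Let $\lambda(p)$ weakly violate a map $(u\subseteq v)$ of $D$. Write $u=R_1\cdots R_m$ and $\Phi=\Phi(\lambda(p),v)$. Trace a path $p=p_0,\dots,p_m$ with $\lambda(p_j)\in\langle R_{j+1}\cdots R_m\rangle\Phi$ as follows. If $R_j$ is functional and $p_{j-1}$ already has an $R_j$-successor, take it as $p_j$. Otherwise choose an $R_j$-successor $y$ of $\lambda(p_{j-1})$ in the required set. Let $p_j=y$ if $y\in X$. If not, let $p_j$ be a new node with $\lambda(p_j)=y$ and $V(p_j)=\{y\}$. Add an $R_j$-edge from $p_{j-1}$ to $p_j$.

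The labelling $\lambda$ maps edges to edges. By the definition of $\langle R\rangle$, reusing a functional edge therefore keeps the invariant of the forward rule. Note also that $V(p)=\{b\}$ with $b\in X$ holds only for $p=b$.

\emph{The knowledge base.} Only the functionality of roles needs checking, and only for an edge from $b'$ to $p$ added by the backward rule. If its role $R$ is functional, then $(b,wR)$ is pinned by condition 3, so $p\in X$. The edge was thus present from the start.

\emph{The concept $C$.} We claim that, for each station $(b,w)$, we have $p\in b\cdot w$ in $\J$ iff $V(p)\subseteq b\cdot w$ in $\I$. For every $R$-edge from $q$ to $p$, each member of $V(p)$ has an $R$-predecessor in $V(q)$. This gives ``only if''. The converse holds for $w=\varepsilon$ by the note above. It follows for $wR$ by induction, because the backward rule supplies a predecessor $q$ with $V(q)=b\cdot w$. By the claim, the maps of $C$ hold at their anchors, so $a\in C^\J$.

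\emph{The concept $D$.} Since $\lambda$ preserves edges, it suffices by condition 4 to prove that $p_m\notin p\cdot v$ in $\J$, for each path $\pi=(p_0,\dots,p_m)$ traced by the forward rule. Suppose that $\pi'$ is a $v$-path from $p$ to $p_m$. Call a node a \emph{landmark} if it lies in $b\cdot w$ in $\J$ for some $b\in X$ and functional $w\in\W$. As $\lambda(p_m)\in\Phi$, the path $\pi'$ contains no landmark. In particular it avoids $X$.

Each new node is attached by one edge to an older node, its parent, and all other edges touch $X$. So $\J$ without $X$ is an oriented forest, and it has at most one directed path between two given nodes. If $\pi$ avoids $X$, then $\pi=\pi'$ and $u=v$, a contradiction.

Otherwise consider the part of $\pi$ after its last node in $X$. Its label is not functional, since $p_m$ is not a landmark. Let its first non-functional edge go from $p_{j-1}$ to $p_j$. Then $p_{j-1}$ is a landmark, and $p_j,\dots,p_m$ were all created while tracing $\pi$. So $p_m$ lies in the subtree of $p_j$, and the older node $p$ does not. The path $\pi'$ must enter this subtree through $p_{j-1}$, again a contradiction.
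\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exp}]
The algorithm constructs exponentially many finite interpretations, each of exponential size, and tests whether one is a weak countermodel. The test is polynomial in the size of the interpretation and the input. By Lemma~\ref{lem:weak} the algorithm is sound. We describe the construction and show that it succeeds if a countermodel $(\I,a)$ exists.

Let $X$ be the union of the stations that are singletons in $\I$. It has polynomial size and contains the anchors, and condition 3 of Definition~\ref{def:weak} holds. Regard the members of $X$ as nominals and the maps of $D$ as fresh concept names. Using inverse roles, let $\Gamma$ be the closure under subconcepts of:
\begin{itemize}
\item $\bot$, the concept names and interval constraints of the input, and the disjuncts of $D$;
\item $A\sqcap B$ for each axiom $\rn{disj}(A,B)$, and $\exists R^-.\top$ for each role $R$ of the input;
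\item the nested existential restrictions that define $b\cdot ww'$ and $\{x\mid x\cdot w\cap b\cdot w'\ne\emptyset\}$, for $b\in X$ and $w,w'\in\W$.
\end{itemize}
This set has polynomial size. A \emph{$\Gamma$-type} is a subset of $\Gamma$ that respects $\top,\bot,\sqcap$, and whose interval constraints are exactly those satisfied by some concrete values permitted by $\K$. A \emph{profile} $t$ assigns $\Gamma$-types to a nonempty, prefix-closed set of functional words of $\W$. Each $x\in\Delta^\I$ has a profile, which maps $w$ to the $\Gamma$-type of the element of $x\cdot w$, if there is one.

Put an $R$-edge from $t$ to $t'$ if the following hold:
\begin{itemize}
\item for $\exists R.E\in\Gamma$, $E\in t'(\varepsilon)$ implies $\exists R.E\in t(\varepsilon)$, and symmetrically for $\exists R^-.E\in\Gamma$;
\item for every functional word $Rw\in\W$, $t(Rw)$ and $t'(w)$ are equal or both undefined.
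\end{itemize}
Every edge of $\I$ gives an edge between profiles.

By trying exponentially many possibilities, we may assume that we know $|X|$, the anchors, the profile $t_b$ of each $b\in X$, and the inclusions $E\sqsubseteq E'$ with $E,E'\in\Gamma$ that hold in $\I$. Discard each profile $t$ such that $t(\varepsilon)$ violates one of these inclusions, or contains a nominal $\{b\}$ although $t\ne t_b$. Then repeatedly delete any $t$ for which, among the remaining profiles:
\begin{enumerate}
\item[(i)] a concept $\exists R.E$ or $\exists R^-.E$ in $t(\varepsilon)$ has no witness; or
\item[(ii)] $t(R)$ is defined, but $t$ has no $R$-successor; or
\item[(iii)] a map $(u\subseteq v)$ of $D$ is missing from $t(\varepsilon)$, and either $u=v$ or no $u$-path leads from $t$ into $\Phi(t,v)$.
\end{enumerate}
In (iii), whether $t'\in\Phi(t,v)$ is read off from $t(\varepsilon)$ and $t'(\varepsilon)$.

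The profiles realized in $\I$ are never deleted. For (iii), note that $b\cdot w$ has at most one element in $\I$ when $w$ is functional, so $y\notin x\cdot v$ implies $y\in\Phi(x,v)$. Let $\G$ be the interpretation formed by the surviving profiles, with concrete values chosen according to $t(\varepsilon)$, and identify $b$ with $t_b$. By (i) and the definition of edges, each $t$ satisfies in $\G$ exactly the members of $\Gamma$ that are in $t(\varepsilon)$. Consequently, the same inclusions between members of $\Gamma$ hold in $\G$ and in $\I$. Together with the preservation of edges, this gives conditions 1--3 of Definition~\ref{def:weak}, apart from functionality on $X$. The latter holds because all successors of $t$ for a functional role have the same $\Gamma$-type, and hence the same nominals.

For condition 4, call a set of surviving profiles \emph{plain} if membership depends only on $t(\varepsilon)$. We claim that, for plain $\Phi$ and $u\in\W$, we have $t\in\langle u\rangle\Phi$ iff a $u$-path leads from $t$ into $\Phi$. Only ``if'' needs proof, and we use induction on $|u|$. Write $u=u_0u_1$, where $u_0$ is the longest functional prefix. The word $u_1$ is empty or starts with a non-functional role, whose edges depend only on $\Gamma$-types. So $\Psi=\langle u_1\rangle\Phi$ is plain, and by induction it contains each profile with a $u_1$-path into $\Phi$. Thus $t(u_0)$ is the $\Gamma$-type of a member of $\Psi$. By (ii), every path from $t$ along a prefix of $u_0$ extends to a $u_0$-path. Every $u_0$-path from $t$ ends in the $\Gamma$-type $t(u_0)$, hence in $\Psi$. This proves the claim.

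The sets $\Phi(t,v)$ are plain. By (iii) and the claim, $t$ weakly violates each map of $D$ that is missing from $t(\varepsilon)$. No disjunct of $D$ is in $t_a(\varepsilon)$, and $D$ is monotone in its maps, so condition 4 holds.
\end{proof}

\subsection{Number restrictions alone}

The remaining entry of Table~\ref{tab} follows from a routine pruning argument.

\begin{proposition}
\label{prop:N}
Subsumption in \PLN\ with respect to \PL\ knowledge bases is coNP-complete.
\end{proposition}

\begin{proof}
Hardness holds already for \PL\ \cite[Section 4]{PL}. For membership, unravel a countermodel into a tree with root $a$, and fix the anchors in this tree. Call a node \emph{relevant} if it is an anchor, or if the word leading to it labels a path from the root in the tree of a disjunct of $D$.

Prune the tree from the top. Keep all anchors. For each kept relevant node and each role $R$ of the input, keep one of its non-anchor $R$-children, if there are any. Give this child a multiplicity equal to their number, truncated at $\theta$. Kept nodes that are not relevant become leaves. At each node, keep one concrete value for each interval constraint of the query that it satisfies.

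A kept node is determined by its last anchor and the word leading to it, so there are polynomially many. Expanding the multiplicities into copies gives a model of $\K$ in which $\#_R$ is unchanged at relevant nodes. The anchors still witness $C$. By induction, a subconcept of $D$ that was false at a node reached by the word of its position remains false. So the pruned tree represents a countermodel. It can be guessed, and then checked in polynomial time without being expanded.
\end{proof}

\subsection{Related complexity results}

A map asserted of a single element is a word constraint in the sense of Abiteboul and Vianu \cite{AV99}, who showed that implication between such constraints is polynomial. Alechina, Demri and de Rijke \cite{ADR03} translated path constraints into a modal logic with converse and a nominal. Theorem~\ref{thm:exp} must also handle functional roles, and negated maps at unboundedly many elements. Its last step is Pratt's type elimination \cite{Pratt}. Results in the style of Proposition~\ref{prop:N} for neighboring logics can be found in \cite{DLNN,HL08}. Other extensions of the policy language are studied in \cite{BPS19} and, with fixpoints and transitive closure, in \cite{BS22}.

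\section{Conclusions}
\label{sec:concl}

General role-value maps and unqualified number restrictions can be added to \PL\ queries without losing decidability. Tractability is lost even when there are no intervals. Maps alone make compliance checking \Exp-complete. Given two functional roles, one further restriction $(\le2\,R)$ in the business policy makes it \Ack-complete, and additional number restrictions do not raise the complexity. Adding value restrictions as well gives an undecidable logic \cite{SS89}.

Our lower bounds use maps on both sides of the query. We have not determined the complexity when maps occur only in business policies or only in consent, and these are natural places to look for a fragment suited to real-time checking. The countermodels of Lemma~\ref{lem:complete} are finite, and Section~\ref{sec:clean} preserves finiteness, so Theorem~\ref{thm:hard} also holds over finite interpretations. Our upper bounds for maps build infinite countermodels, and we do not claim them for finite semantics.

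\end{document}
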